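# Proper Bayes Minimax Estimators of a Normal Mean Matrix When the Dimension Is Much Larger than the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies Bayes estimation of an $m\times p$ normal mean matrix under the invariant quadratic loss, when the covariance matrix is completely unknown and $n$ residual vectors are observed. For $p>n$, we show that every proper prior with a twice continuously differentiable marginal density and a finite posterior mean of the precision matrix has a Bayes estimator with unbounded risk. We then construct a proper prior whose Bayes estimator dominates the maximum likelihood estimator, and is therefore minimax and admissible. With $d=\min(n,p)$, the construction requires $d\ge20$, $\max(m,d)\ge7\min(m,d)+13$ and $|n-p|\ge C_0(m+d)$, where $C_0$ is an absolute constant. For $p>n$, the estimator shrinks only within the range of the sample covariance matrix, as the Moore-Penrose type estimators do. For $p>n>m$, its prior shows that the first moment in the negative result cannot be replaced by any lower moment.

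*AMS 2020 subject classifications:* Primary 62C10, 62C20; secondary 62C15, 62H12.

*Key words and phrases:* Admissibility, high dimension, invariant loss, matrix mean, minimaxity, proper Bayes estimator, singular Wishart distribution, superharmonic function.

## 1 Introduction

In many applications of multivariate regression, the responses outnumber the residual degrees of freedom, so that the sample covariance matrix is singular. A common remedy is to put a proper prior on the parameters, which yields an admissible estimator. Another is Stein type shrinkage, which yields a minimax estimator. Whether a single estimator can have both justifications has been a basic question of shrinkage theory since Strawderman (1971). This paper takes up that question in high dimensions.

Let $X=(X_1,\dots,X_m)^t$ and $Y=(Y_1,\dots,Y_n)^t$ have independent rows with

$$X_i\sim\mathcal N_p(\theta_i,\Sigma),\qquad Y_j\sim\mathcal N_p(0,\Sigma). \tag{1.1}$$

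Both $\Theta=(\theta_1,\dots,\theta_m)^t$ and the positive definite matrix $\Sigma$ are unknown. Write $S=Y^tY$ and $K=\Sigma^{-1}$. An estimator $\delta$ of $\Theta$ is evaluated by its risk $R(\delta,\Theta|\Sigma)$ under the loss

$$L(\delta,\Theta|\Sigma)=\operatorname{tr}(\delta-\Theta)K(\delta-\Theta)^t. \tag{1.2}$$

The maximum likelihood estimator $X$ is minimax with constant risk $mp$.

For $p>n$, Chételat and Wells (2012) improved on $X$ in the case $m=1$ by using the Moore-Penrose inverse $S^+$. Tsukuma and Kubokawa (2015a) treated all orderings of $m$, $n$ and $p$. They motivated the Efron-Morris (1972) type estimator

$$\delta^{EM}=X-c(XS^+X^t)^+XSS^+$$

by an empirical Bayes argument, and proved its minimaxity for suitable $c$ when $|m-n\wedge p|\ge2$. They also showed that it is dominated by its positive part, so it is not a proper Bayes estimator.

Proper Bayes minimax estimators were obtained by Strawderman (1971) for a known covariance matrix and by Strawderman (1973) for $\Sigma=\sigma^2I_p$. Tsukuma (2008, 2010) gave matrix versions. For completely unknown $\Sigma$ and $n\ge p$, Lin and Tsai (1973) and Tsukuma (2009) derived minimax estimators from improper priors. Tsukuma and Kubokawa (2015b) did so for a singular normal model. We know of no published proper Bayes minimax estimator for (1.1) and (1.2) with $p>n$.

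Our first result explains why familiar priors cannot provide one. Let $p>n$, and consider any proper prior whose marginal density is twice continuously differentiable where $Y$ has full rank. If the posterior mean of $K$ is finite almost everywhere, then the Bayes estimator has unbounded risk. Its maximum risk grows at least linearly with the condition number allowed for $\Sigma$.

Our main result is that proper Bayes minimax estimators nevertheless exist. Put $d=n\wedge p$. We construct one whenever

$$d\ge20,\qquad m\vee d\ge7(m\wedge d)+13,\qquad |n-p|\ge C_0(m+d), \tag{1.3}$$

where $C_0$ is an absolute constant. One formula covers both $p>n$ and $n>p$. For $p>n$, the posterior mean of $K$ is infinite in every direction outside the range of $S$. This forces the Bayes estimator to agree with $X$ in $p-n$ directions, although the prior is proper. The conditions (1.3) are only sufficient, and we have not computed $C_0$.

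Several ideas used below have earlier sources. Stein (1981) and Fourdrinier, Strawderman and Wells (1998) linked minimaxity to superharmonicity of the square root of the marginal density. George (1986) exploited the fact that mixing preserves superharmonicity. Mixing need not preserve the square-root condition, a difficulty studied by Bhagwat, Strawderman and George (2026) for known covariance. We avoid it by arranging that the main factor of the marginal density is the square of a superharmonic mixture. Priors that add low-rank terms to the precision matrix and cancel the normalizing constant of the likelihood go back to Kiefer and Schwartz (1965). The negative result uses the classical fact that a degenerate gradient map is constant along lines (Hartman and Nirenberg, 1959).

Section 2 gives the negative result. Section 3 defines the prior and derives its Bayes estimator. Section 4 states the minimaxity theorem and shows that the moment condition of Section 2 is sharp. The longer proofs are collected in Section 5.

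## 2 An Obstruction to Bayes Minimaxity

We write $|\cdot|$ for the determinant, $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{op}$ for the operator norm. Let $S=VLV^t$, where $L$ is the $d\times d$ diagonal matrix of positive eigenvalues and $V^tV=I_d$. Let $[V,V_0]$ be an orthogonal matrix.

In this section $p>n$, and $Z=(X^t,Y^t)^t$. For $\kappa>1$, define

$$\overline R_\kappa(\delta)=\sup\{R(\delta,\Theta|\Sigma):\ \Theta\in\mathbb R^{m\times p},\ \kappa^{-1}I_p\le\Sigma\le I_p\}.$$

We first show that shrinkage outside the range of $S$ is incompatible with bounded risk.

**Proposition 2.1** *Let $p>n$. If $(\delta-X)(I_p-SS^+)\ne0$ on a set of positive Lebesgue measure, then*

$$\liminf_{\kappa\to\infty}\overline R_\kappa(\delta)/\kappa>0. \tag{2.1}$$

**Proof.** Put $g=X-\delta$ and $s=\kappa-1$. Let $b$ be uniform on the unit sphere of $\mathbb R^p$, and let $K=I_p+sbb^t$. Given $b$, let the rows of $\Theta$ be independent $\mathcal N_p(0,I_p-K^{-1})$. The density of $Z$ given $b$ is then $\kappa^{n/2}e^{-s\|Yb\|^2/2}\phi(Z)$, where $\phi$ is the standard normal density. Since

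$$s\|gb\|^2\le\operatorname{tr}gKg^t\le2L(\delta,\Theta|\Sigma)+2L(X,\Theta|\Sigma),$$

we have

$$\frac{2\overline R_\kappa(\delta)+2mp}{s}\ge\int s^{n/2}E_b\big[\|gb\|^2e^{-s\|Yb\|^2/2}\big]\phi(Z)\,dZ.$$

Fix $Z$. The vector $z=V^tb$ has density proportional to $(1-\|z\|^2)^{(p-n)/2-1}$ on the unit ball. By symmetry,

$$E_b[\|gb\|^2\mid z]\ge(1-\|z\|^2)\|gV_0\|^2/(p-n).$$

The integrand is therefore at least a positive constant times

$$\phi(Z)\|gV_0\|^2s^{n/2}\int_{\|z\|<1}(1-\|z\|^2)^{(p-n)/2}e^{-sz^tLz/2}\,dz.$$

This tends to $(2\pi)^{n/2}\phi(Z)\|gV_0\|^2|L|^{-1/2}$ as $s\to\infty$. Fatou's lemma gives (2.1). □

Thus an estimator with bounded risk has the form $X-AY$ almost everywhere, where $A=A(Z)$ is $m\times n$. The minimum of the loss over all $A$ has the $\chi^2_{m(p-n)}$ distribution. Such an estimator can therefore reduce the risk of $X$ by at most $mn$.

For a proper prior $\pi$ on $(\Theta,\Sigma)$, let $f_\pi(Z)$ be the integral of the density of $Z$ with respect to $\pi$. Put $\mathcal Z=\{Z:\operatorname{rank}Y=n\}$.

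**Theorem 2.1** *Let $p>n$, and let $\pi$ be a proper prior such that*

(i) *$f_\pi$ is finite and twice continuously differentiable on $\mathcal Z$,*

(ii) *$E[\operatorname{tr}K\mid Z]<\infty$ for almost every $Z$.*

*Then the Bayes estimator satisfies* (2.1). *In particular, its risk is unbounded.*

The proof is given in Section 5.1. No invariance or conjugacy of the prior is assumed.

**Example 2.1** The density of $Z$ and its derivatives of order at most two are bounded by a constant times $|K|^{(m+n)/2}(1+\operatorname{tr}K)$. Conditions (i) and (ii) hold whenever this quantity has a finite prior mean. Hence, for $p>n$, an inverse Wishart prior on $\Sigma$ gives unbounded risk whatever proper conditional prior is put on $\Theta$. □

## 3 A Proper Hierarchical Prior

From now on we assume (1.3) with $C_0\ge4$, and allow both $p>n$ and $n>p$. Put

$$q=|n-p|,\qquad N=m+d,\qquad r=\lceil N/2\rceil.$$

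Let $\chi=1$ if $p>n$, and $\chi=0$ otherwise. Define

$$k=\begin{cases}(3d-1)/4&\text{if }d>m,\\ (md+\chi m^2/4+1)/(2r)&\text{if }m>d.\end{cases} \tag{3.1}$$

If $m>d$, then $k\le(m+3d)/4$. In every case, $0<k<N\wedge p$.

We represent $S$ as $U^tU$ with a $d\times p$ matrix $U$. For $p>n$, take $U=Y$. For $n>p$, take $U=OS^{1/2}$, where $O$ is an independent, uniformly distributed orthogonal matrix. The $N\times p$ matrix $Z=(X^t,U^t)^t$ has density proportional to

$$|K|^{(m+n)/2}|UU^t|^{(n-d)/2}\exp\Big\{-\frac12\operatorname{tr}(X-\Theta)K(X-\Theta)^t-\frac12\operatorname{tr}KS\Big\}. \tag{3.2}$$

The open set $\mathcal Z_0=\{\operatorname{rank}U=d,\ \operatorname{rank}Z>k\}$ has full measure.

Define a $\sigma$-finite product measure $\mu$ as follows. The $p\times p$ matrices $W_1,\dots,W_4$ have standard, possibly singular, Wishart distributions with degrees of freedom

$$(r_1,r_2,r_3,r_4)=(r,r,q,2d).$$

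The scalars $(\psi_1,\psi_2,\varepsilon)\in(0,\infty)^2\times(0,1)$ have the measure

$$(\psi_1\psi_2)^{-rk/2-1}\varepsilon^{-qd/2}\,d\psi_1\,d\psi_2\,d\varepsilon.$$

Set

$$G=\frac{W_1}{\psi_1}+\frac{W_2}{\psi_2}+W_3,\qquad K=\frac{W_1}{\psi_1}+\frac{W_2}{\psi_2}+\frac{W_3}{\varepsilon}+W_4.$$

Since $2r+q\ge p$ and $q+2d\ge p$, both $G$ and $K-G$ are positive definite almost everywhere. Our prior is

$$(G,K)\sim|G|^{-m/2}|K|^{-n/2}\,d\mu,\qquad \Theta\mid G,K\sim\mathcal N_{m\times p}\big(0,I_m\otimes(G^{-1}-K^{-1})\big). \tag{3.3}$$

Given $(G,K)$, the rows of $X$ have precision matrix $G$. The Laplace transform of the Wishart distribution shows that the marginal density of $Z$ is proportional to

$$|UU^t|^{(n-d)/2}\,u(Z)^2\,v(Z)\,|I_p+S|^{-d}. \tag{3.4}$$

Here, with $\Gamma=I_p+X^tX$,

$$u(Z)=\int_0^\infty\psi^{-rk/2-1}|I_p+Z^tZ/\psi|^{-r/2}\,d\psi, \tag{3.5}$$

$$v(Z)=\int_0^1\varepsilon^{-qd/2}|\Gamma+S/\varepsilon|^{-q/2}\,d\varepsilon=|\Gamma|^{-q/2}\int_0^1|\varepsilon I_d+U\Gamma^{-1}U^t|^{-q/2}\,d\varepsilon. \tag{3.6}$$

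Both integrals are finite on $\mathcal Z_0$.

**Proposition 3.1** *Under* (1.3), *the prior* (3.3) *has finite total mass.*

The proof is given in Section 5.2. We normalize the prior to have mass one.

Under the posterior, $\psi_1$, $\psi_2$ and $\varepsilon$ are independent, with densities proportional to the integrands in (3.5) and (3.6). Denote expectation over these three variables by $\langle\cdot\rangle$. Put $\psi_3=\varepsilon$, $\psi_4=1$ and $(\lambda_1,\dots,\lambda_4)=(1,1,\varepsilon,0)$. Define

$$R_j=(\psi_jI_p+\lambda_jX^tX+S)^{-1},\qquad H_j=\lambda_jXR_jU^t,\qquad C_j=UR_jU^t,$$

$$\Xi=\sum_{j=1}^4r_j\langle H_j\rangle,\qquad D=\sum_{j=1}^4r_j\langle C_j\rangle.$$

**Proposition 3.2** *Under* (1.3), *the Bayes estimator for* (3.3) *is unique almost everywhere and equals*

$$\delta^B=X-\Xi D^{-1}U. \tag{3.7}$$

**Proof.** Given $Z$ and $(\psi_1,\psi_2,\varepsilon)$, the matrix $W_j/\psi_j$ is Wishart with $r_j$ degrees of freedom and scale matrix $R_j$. Hence

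$$E[XGU^t\mid Z]=\Xi,\qquad E[UKU^t\mid Z]=D.$$

The matrix $D$ is finite and positive definite, because $0<C_j\le I_d$.

If $x\in\mathbb R^p$ is outside the range of $S$, then

$$E[x^tKx\mid Z]\ge q\langle x^t(\varepsilon\Gamma+S)^{-1}x\rangle\ge\frac{q\|V_0^tx\|^2}{\|\Gamma\|_{op}}\langle\varepsilon^{-1}\rangle=\infty.$$

The last equality holds because the posterior density of $\varepsilon$ is continuous and positive at zero.

The posterior loss of $X$ is finite almost everywhere, since its Bayes risk is $mp$. By the triangle inequality, an action has finite posterior loss exactly when it has the form $X-AU$. Moreover, $E[(X-\Theta)K\mid Z,G,K]=XG$. The posterior loss of $X-AU$ minus that of $X$ is therefore

$$\operatorname{tr}ADA^t-2\operatorname{tr}\Xi A^t.$$

Its unique minimizer is $A=\Xi D^{-1}$. □

The estimator (3.7) depends on $U$ only through $S$. It is equivariant under orthogonal transformations of rows and of columns, and it involves only one-dimensional integrals.

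## 4 Minimaxity of the Bayes Estimator

We can now state the main result.

**Theorem 4.1** *There is an absolute constant $C_0$ such that, under* (1.3),

$$R(\delta^B,\Theta|\Sigma)<mp\qquad\text{for all }\Theta\text{ and }\Sigma.$$

*Thus $\delta^B$ is proper Bayes, minimax and admissible. If also $p>n$, then for every $\Sigma$,*

$$R(\delta^B,0|\Sigma)\le mp-\frac{mn(m+n)}{320(p-n)}. \tag{4.1}$$

The proof is given in Section 5.3. The factors in (3.4) have separate roles. The factor $v$ makes $D$ close to $qI_d$ and, for $p>n$, confines the shrinkage to the range of $S$. The factor $|I_p+S|^{-d}$ controls large values of $S$. The factor $u$ behaves roughly like a negative power of the product of the $k$ largest eigenvalues of $Z^tZ$. It is superharmonic in $X$, in the metric determined by $S$, when $k$ is far enough from $m$. Propriety restricts $k$ to an interval, and (3.1) meets both requirements.

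**Example 4.1** Let $m=1$ and $p>n$, as in Chételat and Wells (2012). A proper Bayes minimax estimator exists whenever $n\ge20$ and $p\ge n+C_0(n+1)$. If $p/n$ stays bounded in this range, (4.1) gives a risk reduction of order $n$ at the origin, uniformly in $\Sigma$. By Section 2, no minimax estimator can reduce the risk by more than $n$. □

The same prior shows that condition (ii) of Theorem 2.1 cannot be weakened to a moment of lower order.

**Proposition 4.1** *Assume* (1.3) *and $p>n>m$. The prior* (3.3) *satisfies condition* (i) *of Theorem 2.1, and $E[(\operatorname{tr}K)^s\mid Z]<\infty$ for all $0<s<1$ and $Z\in\mathcal Z$.*

**Proof.** By (3.6), $v$ is smooth on $\mathcal Z$. The integrand in (3.5) is at most

$$\psi^{-rk/2-1}\min\{1,\psi^{rn/2}|L|^{-r/2}\}.$$

The function $\log|I_p+Z^tZ|$ has bounded first and second derivatives. Hence differentiating the integrand at most twice in $Z$ multiplies this bound by at most a constant times $1+\psi^{-1}$. Since $k>0$ and $r(n-k)/2>1$, the function $u$ is twice continuously differentiable on $\mathcal Z$, and $\langle\psi_1^{-1}\rangle<\infty$. Finally, Jensen's inequality gives

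$$E[(\operatorname{tr}K)^s\mid Z]\le\sum_{j=1}^4(r_jp)^s\langle\psi_j^{-s}\rangle.$$

This is finite because $\varepsilon$ has a bounded posterior density. □

Theorem 4.1 does not decide whether proper Bayes minimax estimators exist outside (1.3). In particular, it leaves aside the cases where $p$ is close to $n$ or $m$ is close to $n\wedge p$.

## 5 Proofs

### 5.1 Proof of Theorem 2.1

Write $f=f_\pi$. For almost every $Z$, both $\overline K=E[K\mid Z]$ and the posterior loss of $X$ are finite. By the Schwarz inequality, $E[(X-\Theta)K\mid Z]$ is then finite. The Bayes estimator is $X-g$, where

$$g\overline K=E[(X-\Theta)K\mid Z].$$

For an increment $\Delta=(\Delta_X^t,\Delta_Y^t)^t$, the ratio $f(Z+\Delta)/f(Z)$ is the posterior mean of the corresponding ratio of normal densities. Jensen's inequality gives

$$\log\frac{f(Z+\Delta)}{f(Z)}\ge-\operatorname{tr}g\overline K\Delta_X^t-\operatorname{tr}Y\overline K\Delta_Y^t-\frac12\operatorname{tr}\Delta\overline K\Delta^t.$$

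Both sides are differentiable and agree at $\Delta=0$. Thus, almost everywhere,

$$\nabla_Xf=-fg\overline K,\qquad\nabla_Yf=-fY\overline K. \tag{5.1}$$

Suppose that (2.1) fails. By Proposition 2.1, the rows of $g$ lie in the row space of $Y$ almost everywhere. By (5.1) and continuity, the $(m+n)\times p$ matrix $\nabla f$ has rank at most $n$ throughout $\mathcal Z$.

Let $\mathcal Z_1$ be the open subset of $\mathcal Z$ on which $Y(\nabla_Yf)^t$ is nonsingular. It is nonempty by (5.1). Fix $Z_*\in\mathcal Z_1$, and choose $n+1$ columns of $\nabla_Yf(Z_*)$ that span $\mathbb R^n$. For an $(m+n)\times p$ matrix $B$, let $Q(B)$ be the minor formed by these columns, the first row and the last $n$ rows. Define

$$\eta(Z)=(\nabla Q)(\nabla f(Z)).$$

This is the cofactor matrix of the selected submatrix, padded with zeros. It is a continuously differentiable vector field, and $\eta(Z_*)\ne0$. Since $Q(\nabla f)=0$, the chain rule and the cofactor identity give

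$$(\nabla^2f)\eta=0,\qquad\operatorname{tr}\eta(\nabla f)^t=0,\qquad\eta(\nabla_Yf)^t=0. \tag{5.2}$$

Consider an integral curve of $\eta$ starting at $Z\in\mathcal Z_1$. By the first identity in (5.2), $\nabla f$ is constant on it. Hence $\eta$ is constant on it, and the curve is $\Phi_s(Z)=Z+s\eta(Z)$. By the second identity, $f$ is also constant on it.

Let $Y_s$ be the lower block of $Z+s\eta(Z)$. By the third identity, $Y_s\{\nabla_Yf(Z)\}^t$ does not depend on $s$. Thus the whole line lies in $\mathcal Z$. By continuity of $\nabla f$, the curve cannot leave $\mathcal Z_1$ in finite time. The maps $\Phi_s$, $s\in\mathbb R$, are therefore diffeomorphisms of $\mathcal Z_1$ that preserve $f$ and have positive Jacobian.

Take a closed ball $\mathcal B\subset\mathcal Z_1$ around $Z_*$ on which $\eta\ne0$, and let $\eta'$ be the Jacobian matrix of $\eta$. Then

$$\int_{\Phi_s(\mathcal B)}f(Z)\,dZ=\int_{\mathcal B}f(Z)\det\{I+s\eta'(Z)\}\,dZ.$$

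The right side is a polynomial in $s$ that is positive at zero. The left side tends to zero as $s\to\infty$, because $f$ is integrable and $\Phi_s(\mathcal B)$ eventually avoids every bounded set. This is a contradiction. □

### 5.2 Proof of Proposition 3.1

In this subsection, $c$ denotes constants that may depend on $(m,n,p)$. We use the following standard fact (see Muirhead, 1982, Chapter 3). For an $a\times b$ matrix $B$ with $a\le b$, Lebesgue measure induces on the eigenvalues $x_1<\dots<x_a$ of $BB^t$ the measure

$$c\prod_jx_j^{(b-a-1)/2}\prod_{i<j}(x_j-x_i)\,dx\ \le\ c\prod_{j=1}^ax_j^{(b-a+2j-1)/2}\frac{dx_j}{x_j}. \tag{5.3}$$

In particular, $\int|I_a+BB^t|^{-r}dB<\infty$ if $2r\ge a+b$.

By Tonelli's theorem, it suffices to show that (3.4) is integrable. Put $X_{(1)}=XV$ and $X_{(0)}=XV_0$, the latter being absent if $n>p$. The identity $|\Gamma||V^t\Gamma^{-1}V|=|V_0^t\Gamma V_0|$ and (3.6) give

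$$v\le|L|^{-q/2}|I_m+X_{(0)}X_{(0)}^t|^{-q/2}.$$

It is thus enough to prove that $u\in L^2(\sigma)$, where

$$d\sigma=|L|^{(n-d-q)/2}|I_d+L|^{-d}|I_m+X_{(0)}X_{(0)}^t|^{-q/2}\,dX\,dU.$$

By Minkowski's integral inequality,

$$\|u\|_{L^2(\sigma)}\le\int_0^\infty\psi^{-rk/2}F(\psi)^{1/2}\frac{d\psi}{\psi},\qquad F(\psi)=\int|I_p+Z^tZ/\psi|^{-r}d\sigma. \tag{5.4}$$

The determinant factors as

$$|I_p+Z^tZ/\psi|=|I_d+L/\psi|\,\big|I_m+X_{(0)}X_{(0)}^t/\psi+X_{(1)}(\psi I_d+L)^{-1}X_{(1)}^t\big|.$$

Put $e_1=2r-m\in\{d,d+1\}$ and $e_0=2r-d\in\{m,m+1\}$. Integrate over $X_{(1)}$ by a linear change of variables, and then apply (5.3) to $U$ and $X_{(0)}$. This gives $F(\psi)\le c\psi^{md/2}F_1(\psi)F_0(\psi)^\chi$, where

$$F_1(\psi)=\prod_{j=1}^d\int_0^\infty x^{(2j-1)/2}(1+x/\psi)^{-e_1/2}(1+x)^{-d}\frac{dx}{x},$$

$$F_0(\psi)=\prod_{j=1}^m\int_0^\infty x^{(2j-m-1)/2}(1+x/\psi)^{-e_0/2}\Big(\frac{x}{1+x}\Big)^{q/2}\frac{dx}{x}.$$

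Split each integral at $1$ and $\psi$. The following bounds hold up to powers of $1+|\log\psi|$.

For $\psi\ge1$, the function $F_1$ is bounded, and the $j$-th factor of $F_0$ is at most $c\psi^{(2j-m-1)_+/2}$. Since $\sum_{j\le m}(2j-m-1)_+\le m^2/4$, we obtain

$$F(\psi)\le c\psi^{(md+\chi m^2/4)/2}.$$

For $\psi\le1$, the $j$-th factor of $F_1$ is at most $c\psi^{\{(2j-1)\wedge e_1\}/2}$, and $\sum_{j\le d}\{(2j-1)\wedge e_1\}\ge de_1-e_1^2/4$. Each factor of $F_0$ is at most $c\psi^{e_0/2}\le c\psi^{m/2}$, because $q>2m$. Hence

$$F(\psi)\le c\psi^{(2rd-e_1^2/4+\chi m^2)/2}.$$

The integral in (5.4) therefore converges if

$$md+\chi m^2/4<2rk<2rd-e_1^2/4+\chi m^2. \tag{5.5}$$

If $d>m$, the first inequality follows from $k>m$ and $2r\ge m+d$. The second follows from $2r(d-k)=(e_1+m)(d+1)/4>e_1^2/4$. If $m>d$, both follow from (3.1), since $2rd=md+de_1$ and $de_1-e_1^2/4>1$. □

### 5.3 Proof of Theorem 4.1

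Let $\partial^X_{ia}$ be the derivative at $s=0$ when $s$ times row $a$ of $U$ is added to row $i$ of $X$. Let $\partial^U_{ba}$ be the derivative when it is added to row $b$ of $U$ instead. These operators generate one-parameter groups of row transformations that preserve $\mathcal Z_0$.

The first lemma is a form of the Stein identities used by Konno (2009) and Tsukuma and Kubokawa (2015a). It involves no derivatives in directions outside the range of $S$.

**Lemma 5.1** *Let $A(Z)$ be a bounded $m\times d$ matrix on $\mathcal Z_0$ whose derivatives $\partial^X_{ia}A$ and $\partial^U_{ba}A$ exist and are bounded. Then $R(X-AU,\Theta|\Sigma)-mp=E[\widehat\Delta]$, where*

$$\widehat\Delta=-2T_1+(q+d)\|A\|^2+T_2,\qquad T_1=\sum_{i,a}\partial^X_{ia}A_{ia},\qquad T_2=\sum_{a,b}\partial^U_{ba}(A^tA)_{ab}.$$

**Proof.** Let $\varphi$ be an entry of $A$ or $A^tA$, and let $Z_s$ be the image of $Z$ under one of the groups. Differentiate $E[\varphi(Z_s)]$ at zero, once directly and once after changing variables in (3.2). Left multiplication of $U$ by a matrix $B$ with positive determinant multiplies $|UU^t|^{(n-d)/2}dU$ by $|B|^{p+n-d}=|B|^{q+d}$. We obtain

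$$E[\partial^X_{ia}\varphi]=E[\varphi\{(X-\Theta)KU^t\}_{ia}],\qquad E[\partial^U_{ba}\varphi]=E[\varphi\{UKU^t-(q+d)I_d\}_{ba}].$$

Apply these identities to the loss difference $\operatorname{tr}AUKU^tA^t-2\operatorname{tr}(X-\Theta)KU^tA^t$. □

Define $P_j=\lambda_j(I_m-\lambda_jXR_jX^t)$. Let $E_{ab}$ be the sum of the $d\times d$ matrix units in positions $(a,b)$ and $(b,a)$, and put $\overline\partial_{ab}=\partial^U_{ab}+\partial^U_{ba}$. We omit the index $j$ in the next lemma.

**Lemma 5.2** *We have $0\le C\le I_d$, $0\le P\le I_m$ and*

$$\|H\|^2\le\|I_d-C\|_{op}\operatorname{tr}P,\qquad\|H\|^2\le\operatorname{tr}C. \tag{5.6}$$

*Moreover,*

$$\partial^X_{ia}\log|R|=-2H_{ia},\qquad\overline\partial_{ab}\log|R|=-4C_{ab},$$

$$\partial^X_{ia}H_{lc}=P_{li}C_{ac}-H_{la}H_{ic},\qquad\partial^X_{ia}C_{bc}=-H_{ib}C_{ac}-C_{ba}H_{ic},$$

$$\overline\partial_{ab}H=HE_{ab}(I_d-2C),\qquad\overline\partial_{ab}C=(I_d-C)E_{ab}C+CE_{ab}(I_d-C).$$

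**Proof.** If $\lambda=0$, then $H=0$ and $P=0$, and the inequalities are clear. Otherwise put $Z_\lambda=(\sqrt\lambda X^t,U^t)^t$ and

$$\Pi=Z_\lambda RZ_\lambda^t=\begin{pmatrix}I_m-P/\lambda&H/\sqrt\lambda\\ H^t/\sqrt\lambda&C\end{pmatrix}.$$

Then $0\le\Pi\le I_N$. In a positive semidefinite block matrix, the squared Frobenius norm of the off-diagonal block is at most the operator norm of either diagonal block times the trace of the other. Applying this to $I_N-\Pi$ and to $\Pi$ gives (5.6).

The derivative formulas follow from $\partial R=-R\{\partial(\lambda X^tX+U^tU)\}R$. In particular, if $\partial U=BU$ and $\partial X=0$, then

$$\partial H=HB^t-H(B+B^t)C,\qquad\partial C=BC+CB^t-C(B+B^t)C. \qquad\square$$

We next derive inequalities for the posterior averages. Put $h=\operatorname{tr}P_1$ if $d>m$, and $h=\operatorname{tr}C_1$ if $m>d$. Define

$$\tau=q\operatorname{tr}(I_d-C_3),\qquad\omega_1=\langle h\rangle,\qquad\omega_3=q\langle\operatorname{tr}P_3\rangle,\qquad\Omega=N^2\omega_1+d\omega_3>0.$$

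By (5.6),

$$\|H_1\|^2\le h,\qquad q\|H_3\|^2\le\tau\operatorname{tr}P_3. \tag{5.7}$$

**Lemma 5.3** *Let $\Pi_1=ZR_1Z^t$. On $\mathcal Z_0$,*

(i) *$\langle\operatorname{tr}\Pi_1\rangle=k$ and $\langle\operatorname{tr}P_1\operatorname{tr}C_1\rangle\ge(|k-m|-2/r)\omega_1$,*

(ii) *$\langle\tau\rangle\le2$, $\langle\tau^2\rangle\le8$ and $q\langle\tau\operatorname{tr}P_3\rangle\le4\omega_3$.*

**Proof.** (i) With respect to $d\psi/\psi$, the posterior density of $\psi_1$ is proportional to $\psi^{-rk/2}|I_p+Z^tZ/\psi|^{-r/2}$. It vanishes at both endpoints, and its logarithmic derivative in $\log\psi$ is $(r/2)(\operatorname{tr}\Pi_1-k)$. Integration by parts gives $\langle\operatorname{tr}\Pi_1\rangle=k$ and

$$\frac r2\langle h(\operatorname{tr}\Pi_1-k)\rangle=-\Big\langle\psi_1\frac{\partial h}{\partial\psi_1}\Big\rangle.$$

We have $\psi_1\partial\Pi_1/\partial\psi_1=-\Pi_1(I_N-\Pi_1)$, so the right side is at most $\omega_1$ in absolute value. Also, $\operatorname{tr}C_1-\operatorname{tr}P_1=\operatorname{tr}\Pi_1-m$.

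If $d>m$, then $k>m$ and $\operatorname{tr}P_1\operatorname{tr}C_1\ge h(\operatorname{tr}\Pi_1-m)$. If $m>d$, then $k<m$ and $\operatorname{tr}P_1\operatorname{tr}C_1\ge h(m-\operatorname{tr}\Pi_1)$. Averaging proves (i).

(ii) Put $B=U\Gamma^{-1}U^t$ and $\rho(\varepsilon)=|\varepsilon I_d+B|^{-q/2}$. Then $I_d-C_3=\varepsilon(\varepsilon I_d+B)^{-1}$ and $\varepsilon\rho'/\rho=-\tau/2$. For a bounded smooth function $\varphi\ge0$, integrating $(\varepsilon\varphi\rho)'$ over $(0,1)$ gives

$$\langle\tau\varphi\rangle\le2\langle\varphi+\varepsilon\varphi'\rangle.$$

Taking $\varphi=1$ gives $\langle\tau\rangle\le2$. If $\varphi/\varepsilon$ is nonincreasing, we get $\langle\tau\varphi\rangle\le4\langle\varphi\rangle$. This applies to $\varphi=\tau$ and $\varphi=\operatorname{tr}P_3$, because

$$\tau/\varepsilon=q\operatorname{tr}(\varepsilon I_d+B)^{-1},\qquad P_3/\varepsilon=\{I_m+X(I_p+S/\varepsilon)^{-1}X^t\}^{-1}. \qquad\square$$

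Put $\widetilde H=\sum_jr_jH_j-\Xi$ and $\widetilde C=\sum_jr_jC_j-D$. The leading term of $q\widehat\Delta$ will be

$$\Delta_0=-2\sum_{j=1}^4r_j\big\langle\operatorname{tr}P_j\operatorname{tr}C_j-\|H_j\|^2\big\rangle+2\langle\|\widetilde H\|^2\rangle+\|\Xi\|^2.$$

**Lemma 5.4** *Under* (1.3), *$\Delta_0\le-\Omega/40$.*

**Proof.** Let $\Xi_1=r\langle H_1\rangle$ and $\Xi_3=q\langle H_3\rangle$, so that $\Xi=2\Xi_1+\Xi_3$. Posterior independence gives

$$\begin{aligned}\Delta_0={}&-4r\big\langle\operatorname{tr}P_1\operatorname{tr}C_1-(r+1)\|H_1\|^2\big\rangle\\&-2q\big\langle\operatorname{tr}P_3\operatorname{tr}C_3-(q+1)\|H_3\|^2\big\rangle+4\operatorname{tr}\Xi_1\Xi_3^t-\|\Xi_3\|^2.\end{aligned}$$

We use (5.7) and Lemma 5.3. The first term is at most $-4r(|k-m|-r-1-2/r)\omega_1$. Since $\operatorname{tr}C_3=d-\tau/q$ and $q\ge16$, the second is at most

$$-2\{d-4(q+2)/q\}\omega_3\le-(2d-9)\omega_3.$$

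The Schwarz inequality gives $\|\Xi_1\|^2\le r^2\omega_1$ and $\|\Xi_3\|^2\le\langle\tau\rangle\omega_3\le2\omega_3$. Hence $4\operatorname{tr}\Xi_1\Xi_3^t\le8r^2\omega_1/d+d\omega_3$. Altogether,

$$\Delta_0\le-4r\gamma\omega_1-(d-9)\omega_3,\qquad\gamma=|k-m|-r-1-\frac2r-\frac{2r}d.$$

Note that $N\le2r\le N+1$ and $2/r\le1/4$. If $d\ge7m+13$, then $2r/d\le8/7$, and

$$\gamma\ge\frac d4-\frac{3m}2-\frac{22}7\ge\frac{d-10}{28}\ge\frac N{64}.$$

If $m\ge7d+13$, then $k\le(m+3d)/4$ and $2r/d\le(N+1)/20$, so that

$$\gamma\ge\frac m5-\frac{13d}{10}-\frac95\ge\frac m{70}\ge\frac N{80}.$$

In both cases $4r\gamma\ge N^2/40$. Since $d-9\ge d/2$, the lemma follows. □

**Proof of Theorem 4.1.** Put $J=D^{-1}$ and $A=\Xi J$. The symbol $\lesssim$ denotes an inequality up to an absolute constant. Recall that $q\ge4N$.

We first collect some bounds. By (5.7) and Lemma 5.3,

$$\sum_jr_j^2\langle\|H_j\|^2\rangle\le2r^2\omega_1+4\omega_3\lesssim\Omega,\qquad\sum_jr_j\langle\operatorname{tr}P_j\operatorname{tr}C_j\rangle\le2rN\omega_1+d\omega_3\lesssim\Omega. \tag{5.8}$$

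Both $\|\sum_jr_jC_j-qI_d\|_{op}$ and $\sum_jr_j\|I_d-C_j\|_{op}$ are at most $2r+2d+\tau$. Also, $D\ge q\langle C_3\rangle\ge(q-2)I_d$. It follows that

$$\|J\|_{op}\lesssim\frac1q,\qquad\|J-I_d/q\|_{op}\lesssim\frac N{q^2},\qquad\langle\|\widetilde C\|_{op}^2\rangle\lesssim N^2,\qquad\sum_jr_j\langle\|I_d-C_j\|_{op}\rangle\lesssim N, \tag{5.9}$$

$$\|\Xi\|\le\sum_jr_j\langle\|H_j\|\rangle\lesssim\sqrt\Omega,\qquad\langle\|\widetilde H\|^2\rangle\lesssim\Omega,\qquad\|A\|\lesssim\frac{\sqrt\Omega}q. \tag{5.10}$$

The unnormalized posterior weight of $(\psi_1,\psi_2,\varepsilon)$ depends on $Z$ through $\prod_j|R_j|^{r_j/2}$. By Lemma 5.2, its logarithmic derivatives along the row transformations are bounded, so we may differentiate under the integrals. For an entry $\varphi$ of $H_j$ or $C_j$,

$$\partial^X_{ia}\langle\varphi\rangle=\langle\partial^X_{ia}\varphi\rangle-\langle\varphi\widetilde H_{ia}\rangle,\qquad\partial^U_{ba}\langle\varphi\rangle=\langle\partial^U_{ba}\varphi\rangle-\langle\varphi\widetilde C_{ba}\rangle. \tag{5.11}$$

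Moreover, $\partial A=(\partial\Xi-A\,\partial D)J$. Thus $A$ and its derivatives are bounded, and Lemma 5.1 applies.

For an $m\times d$ matrix $F$ and a $d\times d$ matrix $B$, define

$$\Lambda(F,B)=\sum_{i,a,b}A_{ib}(FE_{ab}B)_{ia}=\operatorname{tr}(ABF^t)+\operatorname{tr}(AF^t)\operatorname{tr}B.$$

Then $|\Lambda(F,B)|\le2d\|A\|\|F\|\|B\|_{op}$. Lemma 5.2 and (5.11) give

$$\begin{aligned}T_1={}&\sum_jr_j\big\langle\operatorname{tr}P_j\operatorname{tr}(C_jJ)-\operatorname{tr}(H_jJH_j^t)\big\rangle-\langle\operatorname{tr}(\widetilde HJ\widetilde H^t)\rangle\\&+\sum_jr_j\langle\Lambda(H_j,C_jJ)\rangle+\langle\operatorname{tr}(A\widetilde CJ\widetilde H^t)\rangle.\end{aligned} \tag{5.12}$$

Since $T_2=\sum_{i,a,b}A_{ib}\overline\partial_{ab}A_{ia}$, they also give

$$\begin{aligned}T_2={}&\sum_jr_j\langle\Lambda(H_j,(I_d-2C_j)J)\rangle-2\langle\operatorname{tr}(\widetilde HJ\widetilde CA^t)\rangle\\&-\sum_jr_j\big\langle\Lambda(A(I_d-C_j),C_jJ)+\Lambda(AC_j,(I_d-C_j)J)\big\rangle+2\langle\operatorname{tr}(A\widetilde CJ\widetilde CA^t)\rangle.\end{aligned} \tag{5.13}$$

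We estimate these expressions by (5.8)–(5.10) and the Schwarz inequality.

- Replacing $J$ by $I_d/q$ in the first line of (5.12) changes it by $\lesssim N\Omega/q^2$.
- The second line of (5.12) and the first line of (5.13) are, in absolute value, $\lesssim N\|A\|\sqrt\Omega/q\lesssim N\Omega/q^2$.
- The second line of (5.13) is, in absolute value, $\lesssim N^2\|A\|^2/q\lesssim N\Omega/q^2$.
- We have $\big|(q+d)\|A\|^2-\|\Xi\|^2/q\big|\lesssim N\Omega/q^2$.

Consequently, there is an absolute constant $c_*$ such that

$$\widehat\Delta\le\frac{\Delta_0}q+c_*\frac{N\Omega}{q^2}\qquad\text{on }\mathcal Z_0.$$

Take $C_0=4\vee80c_*$. Lemma 5.4 then gives

$$\widehat\Delta\le-\frac{\Omega}{80q}<0\qquad\text{on }\mathcal Z_0. \tag{5.14}$$

By Lemma 5.1, the risk of $\delta^B$ is everywhere below $mp$, so $\delta^B$ is minimax. It is the unique Bayes estimator for a proper prior, its Bayes risk is finite, and the marginal distribution is equivalent to every sampling distribution. It is therefore admissible.

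It remains to prove (4.1). Let $p>n$ and $\Theta=0$. The distribution of $Z$ is invariant under left multiplication by orthogonal matrices, and the posterior of $\psi_1$ depends only on $Z^tZ$. Hence $E\langle\Pi_1\rangle$ is a multiple of $I_N$. By Lemma 5.3(i), it equals $(k/N)I_N$.

If $n>m$, this gives $NE[\omega_1]=m(N-k)\ge mn/4$. If $m>n$, then $k\ge m/4$ by (3.1), and $NE[\omega_1]=nk\ge mn/4$. In both cases $E[\Omega]\ge Nmn/4$, and (4.1) follows from (5.14). □
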